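# Computing Exact SHAP at the Square Root of the Number of Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu & Wang (2023) showed that the SHAP values of a model with $p$ features and interactions of order at most $K$ can be computed exactly from $O(p^{\lceil K/2\rceil})$ evaluations. Uribarri & Matakos (2026) proved that a method which never errs must pay this price on every model. We show that the price drops polynomially for models with fewer interactions once an arbitrarily small failure probability is allowed. Our method is given only $K$. If the model is a sum of $m$ unknown components, it returns all SHAP values **exactly**, with high probability, from

$$\min\{m,\ \sqrt{pm},\ p^{\lceil K/2\rceil}\}$$

evaluations, up to logarithmic factors for fixed $K$. For $m$ well above $p$, this is far fewer than the number of coefficients in the model. We prove that the bound is optimal up to logarithmic factors for every $m$, even for methods that are told which features interact. We also prove that the square-root saving needs both adaptivity and a positive failure probability when the interactions are unknown. The main tool is a closed formula for SHAP in terms of differences between groups of features.

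## 1 Introduction

SHAP (Lundberg & Lee, 2017) explains a prediction by dividing it among the features according to the Shapley value (Shapley, 1953). Its definition involves a cost function on all $2^p$ subsets of features. Exact computation is therefore practical only when the model has some structure.

Hu & Wang (2023) considered two kinds of structure. If the model is a sum of low-dimensional components that can be evaluated separately, SHAP is computed one component at a time. If only the whole model can be evaluated and its order $K$ is known, their main theorem gives all SHAP values from $O(p^{\lceil K/2\rceil})$ evaluations. Uribarri & Matakos (2026) determined this cost up to a factor $1+O(1/p)$. Their lower bound holds on every individual model, for any method that is exact with probability one on all models of order $K$.

Another approach is to recover the whole cost function and read SHAP from its coefficients. Muschalik et al. (2025) do so when the possible interactions are known. Sparse Möbius transforms do so when they are unknown (Kang et al., 2024). For example, Erginbas et al. (2026) recover $m$ nonzero coefficients from $O(mK\log(p/K))$ evaluations under a no-cancellation assumption. Recovering $m$ free real coefficients takes at least $m$ evaluations. To our knowledge, the best available cost for a model with $m$ components is thus about $\min\{m,p^{\lceil K/2\rceil}\}$.

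We show that this can be improved by a power of $p$. We place the features at the leaves of a random binary tree and measure interactions between branches of the tree. One such measurement accounts for many components at once, and the components never have to be identified. Our contributions are:

a. We derive a closed formula for SHAP from any binary tree of features (Proposition 1). For a random tree and a feature lying in $m_i$ components, only about $\sqrt{m_i}$ summands are nonzero (Proposition 2).

b. We give a method that knows only $K$ and finds these summands (Theorem 1). It obtains all SHAP values exactly from about $\min\{m,\sqrt{pm},p^{\lceil K/2\rceil}\}$ evaluations. It makes no assumption on the position of the components or on cancellation between them.

c. We prove a matching lower bound, up to logarithmic factors, for all $m$. It covers adaptive methods that may fail with probability $1/2$ (Theorem 2).

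d. We prove that nonadaptive methods and zero-error methods cannot improve on the order $\min\{m,p^{\lceil K/2\rceil}\}$ when the components are unknown (Theorem 2).

Section 2 states the formula, the method and the lower bounds. Section 3 compares the costs with earlier work, and Section 4 lists open questions. All proofs are in the Appendix.

## 2 Methodologies

### 2.1 Shapley values

Let $M=\{1,\dots,p\}$, and write $c(u)=c(f,u)$ for the cost function of the model $f$ at $u\subseteq M$. An *evaluation* returns one exact value $c(u)$. We write $u+i$ for $u\cup\{i\}$. The gradient and the SHAP value of feature $i$ are

$$g_i(u)=c(u+i)-c(u),\qquad \phi_i=\sum_{u\subseteq M\setminus i}\frac{|u|!\,(p-|u|-1)!}{p!}\,g_i(u).\tag{1}$$

We work under the assumption of Hu & Wang (2023).

**Assumption 1.** The cost function is additive: $c(f_1+f_2,u)=c(f_1,u)+c(f_2,u)$. Moreover, $c(f_v,u)=c(f_v,u\cap v)$ whenever $f_v$ depends only on the features in $v$.

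This covers kernel SHAP. It also covers baseline SHAP (B-SHAP), where $c(u)=f(x_u,z_{\bar u})$ for a baseline $z$.

A model has order at most $K$ if

$$f(x)=\sum_{v\in\mathcal V}f_v(x_v),\qquad |v|\le K\ \text{ for all }v\in\mathcal V.\tag{2}$$

The components $f_v$ are arbitrary functions. Let $m=|\mathcal V|\ge1$, and let $m_i$ count the sets in $\mathcal V$ that contain $i$. For instance, a sum of depth-$K$ trees has such a decomposition with at most one component per leaf.

Orders 1 and 2 need only $O(p)$ evaluations, so we take $3\le K\le p$. We put

$$q=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad \Lambda(m)=\Big(1+\frac{\log_2 m}{q}\Big)^{q-1},\qquad \Phi=\min\{m,\sqrt{pm},p^{q+1}\}.$$

Note that $q+1=\lceil K/2\rceil$, and that $\Lambda=1$ for $K=3,4$. The letter $C$ denotes an absolute constant that may change between occurrences.

Every set function $g$ has a unique expansion $g=\sum_T a_Te_T$, where $e_T(u)=1$ if $T\subseteq u$ and $e_T(u)=0$ otherwise. We call $T$ a *term* of $g$ if $a_T\ne0$. By Assumption 1, every term of $c$ lies inside some $v\in\mathcal V$. The terms of $g_i$ are the sets $T\subseteq M\setminus i$ for which $T+i$ is a term of $c$, so they have at most $K-1$ elements. If $a_T$ are the coefficients of $g_i$, the classical formulas of Harsanyi (1963) and Owen (1972) read

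$$\phi_i=\sum_T\frac{a_T}{|T|+1}=\int_0^1\sum_Ta_T\,t^{|T|}\,dt.\tag{3}$$

### 2.2 Computing SHAP with known interaction sets

Let $L=\lceil\log_2p\rceil+1$, so that $2p\le2^L<4p$. A *labeling* gives the features distinct binary strings of length $L$. A *node* is a binary string of length less than $L$, and the *root* is the empty string. We say that $w'$ *extends* $w$ if $w$ is a prefix of $w'$, allowing equality.

Fix a feature $i$ and write $g=g_i$. For a string $w$, let $B_w$ be the set of features other than $i$ whose labels extend $w$. A set $W$ of nodes divides $M\setminus i$ into $2|W|$ *cells* and a remainder:

$$A_w^b=B_{wb}\setminus\bigcup_{w'\in W:\ w'\text{ extends }wb}B_{w'}\quad(w\in W,\ b\in\{0,1\}),\qquad R_W=(M\setminus i)\setminus\bigcup_{w\in W}B_w.$$

In words, a feature goes to the left or right cell of its deepest ancestor in $W$. It goes to $R_W$ if it has no such ancestor. Cells may be empty. Taking one difference in each cell gives a set function on $R_W$:

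$$D_Wg(u)=\sum_{J\subseteq W\times\{0,1\}}(-1)^{|J|}\,g\Big(u\cup\bigcup_{(w,b)\in J}A_w^b\Big),\qquad u\subseteq R_W.$$

One value of $D_Wg$ takes $2\cdot4^{|W|}$ evaluations.

**Proposition 1.** If the model has order at most $K$ and Assumption 1 holds, then for every labeling

$$\phi_i=\sum_{s=0}^q(-1)^s\frac{s!\,s!}{(2s+1)!}\sum_{W:\,|W|=s}\frac{D_Wg(\emptyset)+D_Wg(R_W)}2.\tag{4}$$

The summand $s=0$ is the order-2 formula of Hu & Wang with $u=\emptyset$. The remaining summands correct it for higher orders, and no linear system has to be solved.

**Example 1.** Take B-SHAP with $z=0$. Suppose the components containing feature 1 are $x_1$, $x_1x_2$ and $P=x_1x_2x_3x_4$. Let the labels of features 2 and 3 separate at node $w$, and let the label of feature 4 separate from them at a shorter node $w'$. The set $W=\emptyset$ contributes $x_1+x_1x_2/2+P/2$. The sets $\{w\}$ and $\{w'\}$ contribute $-P/12$ and $-P/6$. All other summands vanish, so $\phi_1=x_1+x_1x_2/2+P/4$. This takes at most 36 evaluations, whatever $p$ is.

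In general, call a nonempty set $W$ of nodes *supported* if some $v\in\mathcal V$ with $i\in v$ has pairwise disjoint two-element subsets $P_w\subseteq v\cap B_w$, one for each $w\in W$. Let $Z_i$ be the number of supported sets.

**Proposition 2.** Every nonempty $W$ with $D_Wg\not\equiv0$ is supported, and $Z_i\le(4p)^q$. If the labeling is uniformly random and $m_i\ge1$, then

$$E\,Z_i\le C^K\Lambda(m_i)\sqrt{m_i}.$$

The square root is easiest to see for $K=3$. There are $2^j$ nodes at depth $j$. On the other hand, only about $m_i2^{-j}$ components keep their two other features together down to depth $j$. The smaller of these two counts peaks at $\sqrt{m_i}$ and falls geometrically on both sides.

Since $\sum_im_i\le Km$, the Cauchy–Schwarz inequality and the bound $\sqrt{m_i}\le m_i$ give

$$\sum_i\sqrt{m_i}\le\min\{Km,\sqrt{Kpm}\}.\tag{5}$$

**Corollary 1.** For every family $\mathcal V$ there is a fixed linear formula that gives all SHAP values of every model (2) exactly. It uses at most $C^K\Lambda(m)\Phi$ evaluations.

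This formula evaluates only the whole model. It needs the sets $v$, but no access to the functions $f_v$.

### 2.3 Computing SHAP with known order of model

We now return to the setting of Hu & Wang's main theorem, where only $K$ is known. Neither $\mathcal V$ nor $m$ is an input.

**Theorem 1.** Let $0<\delta\le1/2$. Suppose that the model has order at most $K$ and Assumption 1 holds. The method in Table 2-1 has the following properties.

(1) With probability at least $1-\delta$, it returns all of $\phi_1,\dots,\phi_p$ exactly.

(2) For every decomposition (2), its expected number of evaluations is at most

$$C^K\Big(\min\{p,\,m\log p\}+\Lambda(m)\sum_i\sqrt{m_i}\Big)\log\frac p\delta.$$

For $m\ge p$, this is at most $C^K\Lambda(m)\sqrt{pm}\,\log(p/\delta)$.

(3) It never uses more than $C^Kp^{q+1}\log(p/\delta)$ evaluations. For fixed $K$ and all $m$, its expected cost is $O\big(\Phi\,(\log p)^q\log(p/\delta)\big)$.

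(4) Without the screening step, a single $\phi_i$ with $m_i\ge1$ is obtained with the same guarantee from an expected $C^K\Lambda(m_i)\sqrt{m_i}\,\log(p/\delta)$ evaluations.

The method searches for the nonzero summands of Equation (4) with two random tests.

*Screening test.* For a string $y$ of length at most $L$, let $M_y$ be the set of all features whose labels extend $y$. One trial draws $U\subseteq M$ uniformly and computes $c(U)-c(U\setminus M_y)$.

*Interaction test.* Order the nodes by length, breaking ties lexicographically. A pair $(W,w)$ is a *candidate* if $|W|<q$ and the node $w$ strictly precedes every node of $W$. Write $h=D_Wg$. One trial puts each feature of $R_W\cap B_w$ in $A$, in $A'$ or in neither, with probability $1/3$ each. It puts each feature of $R_W\setminus B_w$ in $U$ with probability $1/2$. All these choices are independent. The trial computes

$$h(U\cup A\cup A')-h(U\cup A)-h(U\cup A')+h(U).\tag{6}$$

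Each test consists of $\rho=\lceil3^K\ln((4p)^{q+1}/\delta)\rceil$ independent trials. It *fires* if some trial is nonzero.

**Table 2-1. Exact SHAP by searching a random tree**

| Step | Input: $p$, $K$, $\delta$ and access to $c$ |
|---|---|
| 1 | Draw a uniformly random labeling. |
| 2 | Run the screening test at the root. Whenever it fires at $y$ with length less than $L$, run it at $y0$ and $y1$. Keep the features at whose full labels it fires. Return $0$ for the others. |
| 3 | For each kept feature $i$, start a list $\mathcal L=\{\emptyset\}$ and a stack containing $(\emptyset,\text{root})$, and do Steps 4 and 5. |
| 4 | While the stack is nonempty, pop $(W,w)$ and run its interaction test. If it fires, add $W+w$ to $\mathcal L$ and push those of $(W,w0)$, $(W,w1)$, $(W+w,\text{root})$ that are candidates. |
| 5 | Return the sum in Equation (4), restricted to $W\in\mathcal L$. |

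The tests use familiar ideas. Step 2 is binary splitting from group testing. Recursive tests for non-additivity are used by Sivill & Flach (2023) to find separable groups of features, and random partitions are used in graph reconstruction (e.g., Kim, 2012). The success probability of a trial comes from the usual argument that a nonzero low-degree polynomial is often nonzero (Nisan & Szegedy, 1994). The new ingredients are Propositions 1 and 2, which let the search end long before the components are found.

Three remarks complete the picture.

First, the worst case can be made asymptotically as good as that of Uribarri & Matakos (2026). Let $N$ be the cost of their rule, and switch to that rule if our method would exceed $\eta N$ evaluations. The total never exceeds $(1+\eta)N$. By Markov's inequality, the expected cost grows by a factor of at most $1+1/\eta$. One may take $\eta=1/\log p$.

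Second, a factor exponential in $K$ is unavoidable. For $m=1$ and $p=K$, the cost function is arbitrary and all $2^K$ values enter Equation (1).

Third, Equation (8) in the Appendix recovers the whole integrand in Equation (3). The same evaluations therefore give the Banzhaf value, which is the integrand at $t=1/2$.

### 2.4 Lower bounds

A method may be randomized and may apply any measurable processing to the values it receives. It *succeeds* if it returns all SHAP values exactly. It is *nonadaptive* if it chooses all its subsets before seeing any value.

**Theorem 2.** For each $K\ge3$ there is $\gamma_K>0$ such that the following hold for B-SHAP, for all $p\ge2K$ and $m\ge1$.

(1) There is a family $\mathcal V$ of at most $m$ sets of size at most $K$ with the following property. Any method that is told $\mathcal V$ and succeeds with probability at least $1/2$ on every model (2) has expected cost at least $\gamma_K\Phi$ on one of them. For a single prescribed feature, the same holds with $\gamma_K\min\{\sqrt m,p^q\}$.

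(2) Consider all models of order at most $K$ with at most $m$ components. A nonadaptive method that succeeds on each with probability at least $1/2$ has expected cost at least $\gamma_K\min\{m,p^{q+1}\}$.

(3) An adaptive method that succeeds on each of these models with probability one has expected cost at least $\gamma_K\min\{m,p^{q+1}\}$ on one of them.

Part (1) shows that Theorem 1 is optimal up to logarithmic factors. It also shows that Corollary 1 is optimal up to a constant for $K=3,4$. As in Uribarri & Matakos (2026), the proofs use a dimension count in the style of Rao (1947) to find a cost function that vanishes on every evaluated subset. Here that function must also have few components.

## 3 Cost comparison

Table 3-1 compares the proved costs for all $p$ features. It omits logarithmic factors and constants depending on $K$.

**Table 3-1. Number of evaluations for exact SHAP**

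| Method | General cost | $K=4,\ m=p^2$ | $K=6,\ m=p^3$ | $K=10,\ m=p^5$ |
|---|---|---|---|---|
| Hu & Wang; Uribarri & Matakos | $p^{q+1}$ | $p^2$ | $p^3$ | $p^5$ |
| Recovering all coefficients | $m$ | $p^2$ | $p^3$ | $p^5$ |
| Theorem 1 | $\Phi$ | $p^{3/2}$ | $p^2$ | $p^3$ |
| Lower bound, Theorem 2(1) | $\Phi$ | $p^{3/2}$ | $p^2$ | $p^3$ |

Whenever $p^{1+\varepsilon}\le m\le p^{2q+1-\varepsilon}$, Theorem 1 improves on both earlier approaches by a factor of at least $p^{\varepsilon/2}$, up to the omitted factors. The comparison is asymptotic. We have not optimized constants or run simulations, and the earlier formulas will be cheaper for small $p$.

## 4 Future works

We have determined the cost of exact SHAP in terms of the number of features and components, up to logarithmic factors for each fixed order. We do not know whether the factor $\Lambda(m)$ is necessary for $K\ge5$, or whether the factor $\log p$ spent on testing can be removed. Our tests also rely on exact values. A version with tolerances would be useful for models that have many weak interactions in addition to $m$ strong ones.

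## Appendix

### Proof of Proposition 1

Fix $T\subseteq M\setminus i$, and let $J_T$ index the cells of $W$ that $T$ meets. If $T\cap R_W\not\subseteq u$, then $D_We_T(u)=0$. Otherwise $D_We_T(u)=\sum_{J\supseteq J_T}(-1)^{|J|}$. Since the number of cells is even, this sum is 1 if $T$ meets every cell, and it is 0 otherwise. Hence, for $g=\sum_Ta_Te_T$,

$$D_Wg=\sum_{T\text{ meets every cell of }W}a_T\,e_{T\cap R_W}.\tag{7}$$

The cells are disjoint and the terms of $g$ have at most $K-1$ elements. So $D_Wg\equiv0$ for $|W|>q$.

Put $\tau=t^2-t$. We claim that

$$\sum_Ta_Tt^{|T|}=\sum_W\tau^{|W|}\big[(1-t)D_Wg(\emptyset)+t\,D_Wg(R_W)\big].\tag{8}$$

By linearity it suffices to take $g=e_T$. For a string $y$ of length at most $L$, call $W$ *admissible at $y$* if all its nodes extend $y$ and $T$ meets all its cells. Give such a set the weight $\tau^{|W|}$. Let $\alpha_y$ be the total weight of the admissible sets with $T\cap B_y\cap R_W=\emptyset$, and let $\beta_y$ be the total weight of the other admissible sets. We show by downward induction on $|y|$ that

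$$\alpha_y+t\beta_y=t^{|T\cap B_y|}.\tag{9}$$

If $|y|=L$, only $W=\emptyset$ is admissible, and $|T\cap B_y|$ is 0 or 1. The pair $(\alpha_y,\beta_y)$ is then $(1,0)$ or $(0,1)$ respectively, so Equation (9) holds.

If $|y|<L$, a set of nodes extending $y$ is uniquely of the form $W_0\cup W_1$ or $W_0\cup W_1\cup\{y\}$, where the nodes of $W_b$ extend $yb$. The cells of these nodes depend only on $W_b$. So $W_0\cup W_1$ is admissible exactly when each $W_b$ is admissible at $yb$. Adding $y$ creates the two cells $B_{yb}\cap R_{W_b}$, which $T$ must also meet, and leaves no remainder inside $B_y$. Therefore

$$\alpha_y=\alpha_{y0}\alpha_{y1}+\tau\beta_{y0}\beta_{y1},\qquad \beta_y=\alpha_{y0}\beta_{y1}+\beta_{y0}\alpha_{y1}+\beta_{y0}\beta_{y1}.$$

Since $\tau+t=t^2$, we get $\alpha_y+t\beta_y=(\alpha_{y0}+t\beta_{y0})(\alpha_{y1}+t\beta_{y1})$. This proves Equation (9).

By Equation (7), the bracket in Equation (8) is 0 unless $W$ is admissible at the root. For admissible $W$, it is 1 if $T\cap R_W=\emptyset$ and $t$ otherwise. Thus Equation (8) is Equation (9) at the root.

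Finally, integrate Equation (8) over $[0,1]$. Equation (3) and

$$\int_0^1t^s(1-t)^{s+1}dt=\int_0^1t^{s+1}(1-t)^sdt=\frac{s!\,s!}{2\,(2s+1)!}$$

give Equation (4). ∎

### Proof of Proposition 2

If $D_Wg\not\equiv0$, then by Equation (7) some term $T$ of $g$ meets every cell. We have $T+i\subseteq v$ for some $v\in\mathcal V$. Choosing one element of $T$ from each cell gives the pairs $P_w$, so $W$ is supported. A supported set has between 1 and $q$ nodes, and there are fewer than $4p$ nodes. Hence $Z_i\le(4p)^q$.

**The probability that $W$ is supported.** Reveal the labels of distinct features one at a time. Given the earlier labels, the next one extends a prescribed string $w$ with probability at most $2^{L-|w|}/(2^L-p)\le2\cdot2^{-|w|}$. Put

$$\pi_w=\min\{1,(2K)^24^{-|w|}\}.$$

Fix $W$ and $v$, and let $W'=\{w\in W:\pi_w<1\}$. There are at most $K^{2|W'|}$ ways to choose disjoint pairs $P_w\subseteq v\setminus i$ for $w\in W'$. Each choice satisfies $P_w\subseteq B_w$ for all $w\in W'$ with probability at most $\prod_{w\in W'}4\cdot4^{-|w|}$. So $v$ supports $W$ with probability at most $\prod_{w\in W}\pi_w$. A union bound over $v$ gives

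$$\Pr(W\text{ is supported})\le\min\Big\{1,\ m_i\prod_{w\in W}\pi_w\Big\}.\tag{10}$$

**Two sums over nodes.** Let $0<\varepsilon\le1$ and $\theta=(1+\varepsilon)/2$. For $Y\ge1$,

$$\sum_{j\ge0}2^j\min\{1,Y^24^{-j}\}^\theta\le2Y+\frac{Y}{1-2^{-\varepsilon}}\le\frac{4Y}{\varepsilon}.\tag{11}$$

Indeed, the summands with $2^j\le Y$ total at most $2Y$, each other summand equals $Y(Y/2^j)^\varepsilon$, and $1-2^{-\varepsilon}\ge\varepsilon/2$. We deduce

$$\sum_w\pi_w^\theta\le\frac{8K}\varepsilon,\qquad\sum_w\min\{1,r\pi_w\}\le8K\,r^\theta\quad\text{for all }r>0.\tag{12}$$

The first bound is Equation (11) with $Y=2K$. For the second, we use Equation (11) with exponent 1. If $r\le1$, the sum is at most $r\sum_w\pi_w\le8Kr$. If $r>1$, the choice $Y=2K\sqrt r$ bounds it by $8K\sqrt r$. In both cases it is at most $8Kr^\theta$.

**Summing over $W$.** By Equation (10), the expected number of supported sets of size $s$ is at most

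$$\frac1{s!}\sum_{w_1,\dots,w_s}\min\{1,m_i\pi_{w_1}\cdots\pi_{w_s}\}\le\frac{8K\,m_i^\theta}{s!}\Big(\sum_w\pi_w^\theta\Big)^{s-1}\le\frac{(8K)^s}{s!}\,m_i^\theta\,\varepsilon^{-(s-1)}.$$

Here we summed over $w_s$ first and used Equation (12). Adding over $1\le s\le q$ gives $EZ_i\le e^{8K}m_i^\theta\varepsilon^{-(q-1)}$. Choose $1/\varepsilon=1+(\log_2m_i)/q$. Then $m_i^\theta\le2^{q/2}\sqrt{m_i}$ and $\varepsilon^{-(q-1)}=\Lambda(m_i)$. ∎

### Proof of Corollary 1

If $m_i=0$, then $\phi_i=0$. Otherwise, restrict Equation (4) to the empty set and the supported sets. This takes at most $4^{q+1}(1+Z_i)$ evaluations. Fix a labeling for which $\sum_iZ_i$ is at most its expectation. Proposition 2 and Equation (5) bound the total by $C^K\Lambda(m)\min\{m,\sqrt{pm}\}$. The bound $Z_i\le(4p)^q$ also bounds it by $C^Kp^{q+1}$. ∎

### Proof of Theorem 1

**The tests.** Call a candidate $(W,w)$ *positive* if $h=D_Wg$ has a term with at least two features in $B_w$. Let $\mathcal T$ be the family of such terms, and write $h=\sum_Tb_Te_T$. The value (6) is the sum of $b_T$ over the sets $T\subseteq U\cup A\cup A'$ that meet both $A$ and $A'$. Only members of $\mathcal T$ contribute. So the test can fire only at a positive candidate.

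Suppose the candidate is positive, and choose $T\in\mathcal T$ maximal under inclusion. By Equation (7), $|T|\le K$. Condition on all random choices outside $T$. Give each feature of $T\cap B_w$ the role $A$ or $A'$, using both roles, and give each feature of $T\setminus B_w$ the role $U$. For $S\subseteq T$, let $F(S)$ be the value (6) when the features of $S$ take their roles and those of $T\setminus S$ are left out.

A term $T'\in\mathcal T$ contributes to $F(S)$ exactly when it contributes to $F(T)$ and $T'\cap T\subseteq S$. By maximality, the coefficient of $e_T$ in $F$ is $b_T\ne0$. Hence $F(S)\ne0$ for some $S$. This outcome has conditional probability at least $3^{-|T|}$, so a trial is nonzero with probability at least $3^{-K}$.

Similarly, call a string $y$ *positive* if $M_y$ meets a term of $c$. As a function of $U$, the screening value $c(U)-c(U\setminus M_y)$ has exactly those terms of $c$ that meet $M_y$. It vanishes identically unless $y$ is positive. For positive $y$, conditioning outside a maximal term shows that it is nonzero with probability at least $2^{-K}$.

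**The failure probability.** A candidate $(W,wb)$ can be pushed only by $(W,w)$. A candidate $(W,\text{root})$ with $W\neq\emptyset$ can be pushed only by $(W\setminus\{w\},w)$, where $w$ is the first node of $W$. So each candidate is tested at most once for each feature. The map $(W,w)\mapsto W+w$ is injective, so there are at most $(4p)^q$ candidates.

There are fewer than $8p$ screening tests. The total number of tests is therefore at most $p(4p)^q+8p\le(4p)^{q+1}$. Given the past, a test at a positive string or candidate fails to fire with probability at most $(1-3^{-K})^\rho\le\delta/(4p)^{q+1}$. With probability at least $1-\delta$, no such failure occurs.

**Exactness.** Assume that no failure occurs. If feature $i$ lies in a term of $c$, all prefixes of its label are positive, so it is kept. Every other feature has $\phi_i=0$.

For a kept feature, we show by induction on $|W'|$ that every $W'$ with $D_{W'}g\not\equiv0$ enters $\mathcal L$. The empty set is in $\mathcal L$ from the start. Otherwise $1\le|W'|\le q$, and we write $W'=W+w$ with $w$ the first node of $W'$.

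Every node of $W$ is at least as long as $w$ and differs from it. Adding $w$ therefore leaves the cells of $W$ unchanged and creates the cells $A^b=B_{wb}\cap R_W$. With $h=D_Wg$, we have

$$D_{W'}g(u)=h(u\cup A^0\cup A^1)-h(u\cup A^0)-h(u\cup A^1)+h(u).$$

Since this is not identically zero, $h$ has a term meeting both $A^0$ and $A^1$. In particular $h\not\equiv0$, so $W\in\mathcal L$ by induction, and the candidate $(W,\text{root})$ is pushed. For every prefix $y$ of $w$, the pair $(W,y)$ is a candidate, and it is positive because $B_w\subseteq B_y$. The search therefore descends to $(W,w)$ and adds $W'$.

Thus Step 5 omits only zero summands of Equation (4). This proves part (1).

**The cost.** The following bounds hold whether or not a failure occurs. At most $Km$ features lie in terms of $c$. So at most $LKm$ strings of length less than $L$ are positive, and screening uses at most $\min\{8p,1+2LKm\}$ tests. Each takes $2\rho$ evaluations. Every kept feature has $m_i\ge1$.

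If $(W,w)$ is positive, Equation (7) gives a term of $g$ that meets every cell of $W$ and has two further features in $R_W\cap B_w$. Hence $W+w$ is supported. So at most $Z_i$ interaction tests fire for feature $i$, and at most $1+3Z_i$ are run. Each takes at most $2\cdot4^q\rho$ evaluations. Step 5 takes at most $4^{q+1}(1+Z_i)$ more.

Since $\rho\le C^K\log(p/\delta)$, Proposition 2 and Equation (5) give parts (2) and (4). The bound $Z_i\le(4p)^q$ gives the first claim of part (3). For the second claim, $m\le(p+1)^K$ implies $\Lambda(m)=O((\log p)^{q-1})$, and $\min\{p,m\log p\}=O(\Phi\log p)$. ∎

### Proof of Theorem 2

Any set function $c=\sum_Ta_Te_T$ is the B-SHAP cost function of $f(x)=\sum_Ta_T\prod_{j\in T}x_j$ at $x=(1,\dots,1)$ with $z=0$. We therefore work with set functions. We write $e_i=e_{\{i\}}$ and use $e_Se_{S'}=e_{S\cup S'}$.

**Part (1).** Choose a set $I$ of $n$ features and a family $\mathcal H$ of $k$ distinct $q$-element subsets of $M\setminus I$. Let

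$$\mathcal V=\{\{i\}\cup S\cup S':\ i\in I,\ S,S'\in\mathcal H\},\qquad X=\operatorname{span}\{e_v:v\in\mathcal V\}.$$

This family has at most $nk^2$ sets, each of size at most $2q+1\le K$.

Let $Q$ be any collection of fewer than $nk$ subsets of $M$. The $nk$ functions $e_ie_S$, with $i\in I$ and $S\in\mathcal H$, are linearly independent. So some nonzero combination $G=\sum_{i\in I}e_iG_i$ vanishes on $Q$, where each $G_i\in\operatorname{span}\{e_S:S\in\mathcal H\}$. Choose $j$ with $G_j\ne0$, and put $c_Q=G\,G_j$. Then $c_Q\in X$, and $c_Q$ vanishes on $Q$. Its gradient for feature $j$ is $G_j^2$, because the $G_i$ do not depend on features in $I$. All weights in Equation (1) are positive, so $\phi_j(c_Q)>0$.

Draw $c\in X$ with independent standard normal coefficients, and fix the random seed of the method. Let $E_Q$ be the set of $c$ on which the method evaluates exactly the collection $Q$ and succeeds. If $c\in E_Q$, then on $c+r\,c_Q$ the method receives the same answers and returns the same output. That output is wrong for every $r\ne0$. So each line parallel to $c_Q$ meets $E_Q$ at most once, and $E_Q$ has probability zero by Fubini's theorem.

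There are finitely many $Q$. Hence, almost surely, success requires at least $nk$ evaluations. Averaging over the seed and $c$, the expected cost is at least $nk/2$, and so it is at least $nk/2$ for some $c\in X$.

Now take

$$n=\min\{m,\lfloor p/2\rfloor\},\qquad k=\min\Big\{\big\lfloor\sqrt{m/n}\big\rfloor,\binom{\lceil p/2\rceil}{q}\Big\}.$$

Then $nk^2\le m$. If $n=m$, then $nk=m\ge\Phi$. Otherwise $n\ge p/3$, and

$$nk\ge\min\Big\{\frac{\sqrt{pm}}{2\sqrt3},\ \frac p3\Big(\frac p{2q}\Big)^q\Big\}.$$

This proves the bound for all features. For a single feature $i$, take $I=\{i\}$ and $k=\min\{\lfloor\sqrt m\rfloor,\binom{p-1}q\}$.

**A construction for parts (2) and (3).** For $m<4^q$, both parts follow from part (1) after decreasing $\gamma_K$. So let $m\ge4^q$. Fix $\ell=\lfloor p/4\rfloor\ge q$ disjoint pairs of features $(j_1,j_1'),\dots,(j_\ell,j_\ell')$. Let $I$ be the set of remaining features, so $|I|\ge p/2$. For a $q$-element set $S\subseteq\{1,\dots,\ell\}$, put

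$$\psi_S=\prod_{r\in S}(e_{j_r}-e_{j_r'}).$$

Fix a set $\Omega$ of $n=\min\{\lfloor m/4^q\rfloor,|I|\binom\ell q\}$ pairs $(i,S)$ with $i\in I$. This $n$ is at least a constant depending on $K$ times $\min\{m,p^{q+1}\}$. For $\lambda\in\mathbb R^\Omega$ and $\omega=(j,S')\in\Omega$, define

$$G_\lambda=\sum_{(i,S)\in\Omega}\lambda_{i,S}\,e_i\psi_S,\qquad c_{\omega,\lambda}=\psi_{S'}G_\lambda.$$

The function $c_{\omega,\lambda}$ has at most $4^qn\le m$ terms, each of size at most $K$.

Its gradient for feature $j$ is $\sum_{S:(j,S)\in\Omega}\lambda_{j,S}\psi_S\psi_{S'}$. If $S\ne S'$, exchange the two features of a pair indexed by an element of $S\triangle S'$. This changes the sign of $\psi_S\psi_{S'}$ and preserves the weights in Equation (1), so that product contributes zero. Consequently

$$\phi_j(c_{\omega,\lambda})=\kappa\,\lambda_\omega,$$

where $\kappa>0$ is the weighted average of $\psi_{S'}^2$.

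Given a collection $Q$, call $\omega$ *hidden* if there is $\lambda^*$ with $\lambda^*_\omega\ne0$ such that $G_{\lambda^*}$ vanishes on $Q$. The vectors $\lambda$ for which $G_\lambda$ vanishes on $Q$ form a subspace of codimension at most $|Q|$. All coordinates that are not hidden vanish on this subspace. So at most $|Q|$ indices are not hidden.

**Part (2).** The seed of a nonadaptive method determines $Q$. Independently, draw $\omega$ uniformly from $\Omega$ and draw $\lambda$ standard normal. If $\omega$ is hidden, moving $\lambda$ along $\lambda^*$ changes $\phi_j(c_{\omega,\lambda})$ and no observed value. By Fubini's theorem, success then has probability zero. The overall success probability is thus at most $E|Q|/n$, which forces $E|Q|\ge n/2$.

**Part (3).** Run the method on $c=0$. Suppose that with positive probability it evaluates fewer than $n$ subsets. Then for some fixed $Q$ with $|Q|<n$, it evaluates exactly $Q$ and returns zero with positive probability. Some $\omega$ is hidden for this $Q$. On $c_{\omega,\lambda^*}$, the same seeds lead to the same answers and the output zero, although $\phi_j\ne0$. This contradicts success with probability one. Hence the method uses at least $n$ evaluations almost surely on $c=0$. ∎
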